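\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{The Cost of Compositional Diffusion:\\ Faster Samplers and Exact-Score Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many score evaluations does it take to sample from a $\beta_k$-weighted product of $K$ diffusion models, if any algorithm may be used? We answer in terms of $B=\sum_k\beta_k$ and a scale-free normalizing constant $\Z$ of the product, which we call the \emph{overlap}. For positive exponents with $B\ge1$, the overlap is the mass that survives Feynman--Kac correction, so the natural cost of that method is $1/\Z$. We give a sampler of cost $\Z^{-(1+\ln B)/B}$, up to polynomial factors, in every dimension and assuming only second moments. We also prove that no algorithm beats $\Z^{-1/B}$, even with exact scores. The exponent $1/B$ is the exact answer for annealing, for geometric averages, for the product of two experts, and for all such compositions in fixed dimension. For the product of $K$ experts in high dimension the optimal exponent is $\Theta(\log K/K)$, so the logarithm in our upper bound is necessary. If an exponent is negative, as in classifier-free guidance, or if $B<1$, the cost is unbounded even at constant overlap. Every composition of two or more experts needs exponentially many exact score evaluations in the dimension in the worst case, and every nontrivial composition is NP-hard given explicit, highly accurate scores.
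\end{abstract}

\section{Introduction}

\paragraph{The problem setting.}
Let $\mu_1,\dots,\mu_K$ be data laws on $\R^d$ with second moments at most $R^2$. After a change of space and time coordinates, a linear diffusion model for $\mu_k$ has marginals $p^{(k)}_v=\mu_k*\N(0,vI)$. A \emph{query} returns the exact score $\nabla\log p^{(k)}_v(x)$ for a chosen $k$, $x$ and $v>0$. The target is the product of experts (PoE) at a terminal noise level $\sigma$,
\begin{equation}\label{eq:target}
\pi(x)\propto\prod_{k=1}^K p^{(k)}_{\sigma^2}(x)^{\beta_k},\qquad \beta_k\neq0,\quad B\doteq\sum_k\beta_k>0 .
\end{equation}
We define its \emph{overlap} by
\begin{equation}\label{eq:overlap}
\Z\doteq B^{d/2}(2\pi\sigma^2)^{(B-1)d/2}\int\prod_k p^{(k)}_{\sigma^2}(x)^{\beta_k}\,dx .
\end{equation}
The prefactor makes $\Z$ invariant under rescaling of space, and equal to $1$ when all $\mu_k$ are the same point mass. We choose units in which $\sigma=1$.

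\paragraph{Overview of existing methods.}
Adding the scores does not produce $\pi$ \cite{du}. Feynman--Kac correctors repair this with weighted particles that follow the product-of-intermediate-experts (PoIE) trajectory $\pi_v\propto\prod_k(p_v^{(k)})^{\beta_k}$ \cite{skreta,he,ren}. Kim, Ahn and Chertkov \cite{kac} asked how to choose among these particle systems. They singled out a drift parameter, $\lambda=1/B$, through bounds on the instantaneous log-weight rate, and stressed that such bounds do not determine the optimal computational cost. Soiffer et al.\ \cite{soiffer} conjectured that in some settings no inference-time method is efficient. We study the optimal cost over all algorithms, whether or not they use particles or the PoIE trajectory.

\paragraph{Overview of derivations.}
Our sampler holds the noise level fixed and raises the total exponent from $0$ to $B$, one unit at a time. It keeps a running mean, asks a random expert to denoise that mean, and averages in the answer. The arithmetic--geometric mean inequality bounds the importance weight by powers of the peak height of the product, and convexity bounds that height in terms of $\Z$.

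The obstacle to lower bounds is that one exact real-valued answer can encode a whole instance. We prevent this by perturbing the mixture weights with small Gaussian noise. For $K\ge2$, a query can then be simulated with few bits of communication. For $K=1$, we use instead the fact that a sum of few Gaussians has few turning points.

\paragraph{Main results.}
For $z\le1/2$ and $R\ge2$, let $Q_\beta(z,d,R)$ be the least query budget with which a randomized adaptive algorithm samples $\pi$ within total variation $1/4$ whenever $z\le\Z\le1/z$. The \emph{cost exponent} $\theta(\beta)$ is the infimum of all $\theta\ge0$ for which
\[
Q_\beta(z,d,R)\le z^{-\theta}\,\poly\bigl(d,\log R,\log(1/z)\bigr),
\]
and it is $\infty$ if there is no such $\theta$. The case $\beta=(1)$ is ordinary diffusion sampling, where $\theta=0$ \cite{ccdr}.

\begin{theorem}\label{thm:main}
Let $\beta\ne(1)$.
\begin{enumerate}
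\item[(a)] If all $\beta_k>0$ and $B\ge1$, then
\[
\frac1B\;\le\;\theta(\beta)\;\le\;\frac{1+\ln B}{B}.
\]
The upper bound also holds for running time.
\item[(b)] In the setting of (a), $\theta(\beta)=1/B$ for geometric averages ($B=1$), for annealing ($K=1$), and for $\beta=(1,1)$. If $d$ is held fixed, the exponent is $1/B$ for every $\beta$ in (a).
\item[(c)] For $K$ unit exponents, $\theta(1,\dots,1)\ge(\frac12-o(1))\frac{\ln K}{K}$ as $K\to\infty$.
\item[(d)] If $B<1$ or some $\beta_k<0$, then $\theta(\beta)=\infty$.
\item[(e)] If $K\ge2$ and $d$ is large, a sampler that works for all data supported in a ball of radius $C\sqrt d$ needs $c\,e^d/d^2$ queries.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:np} adds that seeing the code of the score functions does not restore polynomial time. Throughout, $\beta$ is fixed, and the constants $c,C$, those implicit in $O(\cdot)$ and $\asymp$, and all polynomials may depend on it.

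\paragraph{Limitations.}
These are worst-case statements, and structured experts can be much easier. The upper bounds assume exact scores, including at noise variances down to $\sigma^2/(2Bd)$, and they count real arithmetic operations. Outside the cases in (b), the two bounds in (a) differ by the factor $1+\ln B$.

\section{Background: Scores and denoising posteriors}

Write $\kappa_y(x)\doteq e^{-|x-y|^2/2}$. For a probability measure $\mu$ and a precision $\tau\ge0$, set
\[
f_\tau(x)\doteq\int\kappa_y(x)^\tau\mu(dy)\in(0,1],\qquad
\mu^{x,\tau}(dy)\doteq\frac{\kappa_y(x)^\tau\,\mu(dy)}{f_\tau(x)} .
\]
The measure $\mu^{x,\tau}$ is the \emph{denoising posterior} given an observation $x$ with noise variance $v=1/\tau$. Tweedie's identities for the score $s=\nabla\log f_\tau$ read
\begin{equation}\label{eq:tweedie}
\E_{\mu^{x,\tau}}[y-x]=v\,s(x),\qquad
\E_{\mu^{x,\tau}}|y-x|^2=v^2\bigl(|s(x)|^2+\nabla\cdot s(x)\bigr)+dv .
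\end{equation}
The tilt decreases with $|y-x|$. So if $\mu$ has second moment at most $R^2$, then
\begin{equation}\label{eq:moment}
\E_{\mu^{x,\tau}}|y-x|^2\le(R+|x|)^2 .
\end{equation}

We use three known results.
\begin{enumerate}
\item[(F1)] \emph{High-accuracy diffusion sampling} \cite[Sec.~4]{ccdr}. Given the exact scores of a law $\mu$ with second moment at most $R^2$, one can sample $\mu*\N(0,vI)$ within total variation $\eps$ at cost $\poly(d,\log(2+R^2/v),\log(1/\eps))$.
\item[(F2)] \emph{Unique disjointness} \cite{ks,razborov}. Two parties hold $S,T\subset[M]$ with $|S\cap T|\le1$. A public-coin protocol that decides whether the sets meet, with error at most $1/3$, exchanges $\Omega(M)$ bits.
\item[(F3)] \emph{Zeros of Gaussian sums} \cite{kmv}. A nonzero linear combination of $n$ Gaussian densities on $\R$ with distinct variances has at most $2(n-1)$ zeros.
\end{enumerate}

\section{Preliminary lemmas}

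\subsection{Scores give posterior samples and densities}

\begin{lemma}\label{lem:prim}
Suppose that $\mu$ has second moment at most $R^2$ and that its scores can be queried.
\begin{enumerate}
\item[(i)] For $v_0\in(0,1]$ and $\tau\in[0,1]$, the posterior $(\mu*\N(0,v_0I))^{x,\tau}$ can be sampled within total variation $\eps$ at cost $\poly\bigl(d,\log\frac{R+|x|}{v_0\eps}\bigr)$.
\item[(ii)] For $\tau\ge0$ and $\Lambda\ge1$, one can compute $0<\underline f\le f_\tau(x)\le\overline f$ such that $\overline f\le e^{\eps}\underline f$ whenever $f_\tau(x)\ge e^{-\Lambda}$. The cost is $\poly(d,\Lambda,1/\eps,\log(\tau+R+|x|))$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:impl}.

\subsection{Bounded weights give samples}

\begin{lemma}\label{lem:sir}
Let $\Pi=wP$ and $P$ be probability measures. Let $0\le\hat w\le w$, and put $G=\{w\le N,\ \hat w\ge(1-\eps)w\}$. Draw $n\ge N/\eps$ independent points from $P$ and select one with probability proportional to $\hat w$. The selected point is within total variation $2\eps+\Pi(G^c)$ of $\Pi$.
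\end{lemma}
\begin{proof}
The other $n-1$ weights $w$ have total mean $n-1$. By Jensen's inequality, the law of the selected point dominates the measure $\frac{n\hat w}{w+n}P$. On $G$ this is at least $(1-2\eps)\Pi$.
\end{proof}
The selection needs $\hat w$ only up to a constant factor, so $\Z$ need not be known.

\section{Problem setting}

\subsection{Aim: Product-of-experts in normalized form}

Let $f_{k,\tau}$ and $\mu_k^{x,\tau}$ refer to expert $k$, and write $f_k\doteq f_{k,1}$. Put
\[
m(dx)\doteq(B/2\pi)^{d/2}dx,\qquad \alpha_k\doteq\beta_k/B,\qquad q\doteq\prod_kf_k^{\alpha_k},\qquad F\doteq q^B .
\]
Then $\kappa_y^B\,m=\N(y,I/B)$, and Eqs.~\ref{eq:target} and \ref{eq:overlap} become $\Z=\int F\,dm$ and $\pi=Fm/\Z$.

\begin{lemma}[The overlap bounds the peak]\label{lem:peak}
If all $\beta_k>0$ and $B\ge1$, then
\[
F\le\sum_k\alpha_kf_{k,B},\qquad \Z\le1,\qquad \sup_xq(x)\le\Z^{1/B}.
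\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $f_k^B\le f_{k,B}$, so the first claim follows from the arithmetic--geometric mean (AM--GM) inequality. Integrating it gives the second. Each $\log f_k(x)+|x|^2/2$ is a log-Laplace transform, so $\log q(x)+|x|^2/2$ is convex. With $s=\nabla\log q(x_0)$, this gives
\[
q(x)\ge q(x_0)\,e^{s\cdot(x-x_0)}\kappa_{x_0}(x).
\]
Raising to the power $B$ and integrating, $\Z\ge q(x_0)^Be^{B|s|^2/2}\ge q(x_0)^B$.
\end{proof}

\subsection{Why the overlap?}

For $B=1$, the overlap is the Chernoff coefficient of the experts. For $K=1$, the number $-\ln\Z/(B-1)$ is the R\'enyi entropy of the expert minus that of the terminal noise. The next two remarks relate it to Feynman--Kac correction. No proof depends on them.

\begin{remark}[Surviving mass]
Take compactly supported data, positive exponents and $B\ge1$, and use $-v$ as the clock. The log-weight rate of \cite{kac} at $\lambda=1/B$ is $\frac{(B-1)d}{2v}-V_v(x)$, where
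\[
V_v=\frac1{4B}\sum_{j,k}\beta_j\beta_k\bigl|\nabla\log p_v^{(j)}-\nabla\log p_v^{(k)}\bigr|^2+\frac{B-1}{2Bv^2}\sum_k\beta_k\operatorname{Tr}\operatorname{Cov}\bigl(\mu_k^{x,1/v}\bigr)\ge0 .
\]
The power of $\sigma$ in Eq.~\ref{eq:overlap} removes the spatially constant term. Thus $\Z$ is the fraction of mass that survives killing at rate $V_v$ from $v=\infty$ to $v=\sigma^2$.
\end{remark}

\begin{remark}[The PoIE trajectory can have a bottleneck of size $\Z$]
Let $B>1$, $d=1$ and $a\le1/2$. Let every expert be $(1-a)\N(0,r^2)+a\delta_\Delta$, where $r^{1-B}=a^B$. As $\Delta\to\infty$, the law $\pi_v$ divides its mass between the two sides of $\Delta/2$ in the ratio
\[
(1-a)^B(1+r^2/v)^{(1-B)/2}\;:\;a^B ,
\]
and $\Z\asymp a^B$. The right side has probability at least $1/2$ at $v=1$, but only $O(\Z)$ at $v=r^2$. A population of $o(1/\Z)$ particles with law $\pi_{r^2}$ therefore misses it with high probability. Our sampler does not follow this trajectory.
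\end{remark}

\section{Main results: Set-up}\label{sec:setup}

In this section and the next, all $\beta_k>0$ and $B\ge1$.

\subsection{The running-mean sampler}

Let $J=\lceil B\rceil$ and $b_i=\min(i,B)$. For $1\le i\le J$, put $t_i=b_i-b_{i-1}$ and $\tau_i=1-1/b_i$. Every $t_i$ equals $1$, except possibly the last. Start from $c_0=0$ and, for $i=1,\dots,J$, do the following.
\begin{itemize}
\item With probability $t_i$, choose expert $k$ with probability $\alpha_k$, draw $y\sim\mu_k^{c_{i-1},\tau_i}$, and set $c_i=c_{i-1}+(y-c_{i-1})/b_i$.
\item Otherwise set $c_i=c_{i-1}$.
\end{itemize}
Finally draw $x\sim\N(c_J,I/B)$ and give it the weight
\begin{equation}\label{eq:W}
W\doteq\prod_{i=1}^J\frac{\kappa_{c_{i-1}}(x)^{b_{i-1}}\,q(x)^{t_i}}{D_i(c_{i-1},x)},
\end{equation}
where
\[
D_i(c,x)\doteq(1-t_i)\,\kappa_c(x)^{b_i}+t_i\,\kappa_c(x)^{b_i-1}\sum_k\alpha_k\frac{f_k(x)}{f_{k,\tau_i}(c)} .
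\]

\begin{lemma}[Exactness]\label{lem:exact}
For every bounded $\varphi$, we have $\E[W\varphi(x)]=\int\varphi F\,dm$.
\end{lemma}
\begin{proof}
Completing the square gives, for $b\ge1$ and $c'=c+(y-c)/b$,
\begin{equation}\label{eq:square}
\kappa_c(x)^{b-1}\kappa_y(x)=\kappa_y(c)^{1-1/b}\,\kappa_{c'}(x)^b .
\end{equation}
For fixed $x$, it follows that $\E[\kappa_{c_i}(x)^{b_i}\mid c_0,\dots,c_{i-1}]=D_i(c_{i-1},x)$. Hence
\[
X_i=\kappa_{c_i}(x)^{b_i}\prod_{l\le i}\frac{\kappa_{c_{l-1}}(x)^{b_{l-1}}}{D_l(c_{l-1},x)}
\]
is a martingale with $X_0=1$. The final point has $m$-density $\kappa_{c_J}^B$, and $W\kappa_{c_J}(x)^B=F(x)X_J$. Take expectations and integrate against $\varphi\,dm$.
\end{proof}

\subsection{From weight bounds to cost}

We say that a sampler has \emph{cost $N$} if, whenever $\Z\ge z$, it reaches total variation error $\eps$ with
\[
N\cdot\poly\bigl(d,\log R,\log(1/z),1/\eps\bigr)
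\]
queries and operations. Each proof in Sec.~\ref{sec:upper} bounds a normalized weight $w$ for an ideal proposal, and Lemma~\ref{lem:sir} turns that bound into a sampler. Appendix~\ref{app:impl} checks that implementing these proposals and weights with scores costs only the polynomial factor.

\section{Main results: Upper bounds}\label{sec:upper}

\subsection{Result 1: Positive exponents with $B\ge1$ $\implies$ a root of the inverse overlap suffices}

\begin{theorem}\label{thm:upper}
On every run of the running-mean sampler,
\[
w\doteq W/\Z\le\Z^{-(1+\ln B)/B}.
\]
Consequently $\pi$ can be sampled at cost $z^{-(1+\ln B)/B}$.
\end{theorem}
\begin{proof}
Apply AM--GM to $D_i$, with weights $1-t_i$ and $t_i\alpha_1,\dots,t_i\alpha_K$. Since $(1-t_i)b_i+t_i(b_i-1)=b_{i-1}$,
\[
D_i(c,x)\ge\kappa_c(x)^{b_{i-1}}\,q(x)^{t_i}\prod_kf_{k,\tau_i}(c)^{-\alpha_kt_i}.
\]
All dependence on $x$ in Eq.~\ref{eq:W} now cancels, and
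\begin{equation}\label{eq:Wbound}
W\le\prod_{i,k}f_{k,\tau_i}(c_{i-1})^{\alpha_kt_i}.
\end{equation}
Because $\tau_i\le1$, Jensen's inequality gives $f_{k,\tau_i}\le f_k^{\tau_i}$. By Lemma~\ref{lem:peak},
\[
W\le\prod_iq(c_{i-1})^{\tau_it_i}\le\Z^{\frac1B\sum_i\tau_it_i}.
\]
Finally, $\sum_i\tau_it_i=B-\sum_it_i/b_i\ge B-1-\int_1^Bdb/b$, and $\Z\le1$.
\end{proof}

\subsection{Result 2: Standard compositions or fixed dimension $\implies$ exponent $1/B$}

For $B=1$, Theorem~\ref{thm:upper} already has exponent $1/B$. The other cases of Theorem~\ref{thm:main}(b) follow from the next result.

\begin{theorem}\label{thm:sharp}
The target can be sampled
\begin{enumerate}
\item[(i)] at cost $B^{d/2}z^{-1/B}$ in general;
\item[(ii)] at cost $z^{-1/2}$ if $\beta=(1,1)$;
\item[(iii)] at cost $z^{-1/B}$ if $K=1$. For $B>2$, this bound counts queries only.
\end{enumerate}
\end{theorem}
\begin{proof}
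\textbf{Fixed dimension.} Propose from $\sum_k\alpha_kp_1^{(k)}$. Its $m$-density is $B^{-d/2}\sum_k\alpha_kf_k\ge B^{-d/2}q$. By Lemma~\ref{lem:peak}, $w\le B^{d/2}q^{B-1}/\Z\le B^{d/2}\Z^{-1/B}$.

\smallskip\noindent\textbf{Two experts.} By Eq.~\ref{eq:square}, $\pi$ is the law of $(y_1+y_2)/2+\N(0,I/2)$ under
\[
\Pi(dy_1,dy_2)=\Z^{-1}e^{-|y_1-y_2|^2/4}\mu_1(dy_1)\mu_2(dy_2).
\]
With probability $1/2$, draw $y_1\sim\mu_1$ and then $y_2\sim\mu_2^{y_1,1/2}$. Otherwise exchange the roles of the experts. Put $g_1=f_{1,1/2}(y_2)$ and $g_2=f_{2,1/2}(y_1)$. The weight of $\Pi$ relative to this mixture is
\[
w=\frac1\Z\cdot\frac2{1/g_1+1/g_2}\le\frac{\sqrt{g_1g_2}}{\Z}.
\]
Under $\mu_1\otimes\mu_2$, the variables $g_1,g_2$ are independent and each has mean $\Z$. Since $\Pi\le\Z^{-1}\mu_1\otimes\mu_2$, we get $\E_\Pi w^2\le\Z^{-3}\Z^2=1/\Z$. Thus $\Pi(w>(\eps\Z)^{-1/2})\le\eps$.

\smallskip\noindent\textbf{Annealing with $1<B\le2$.} We drop the expert index. The running-mean sampler has $J=2$, and Eq.~\ref{eq:Wbound} reads $W\le f_{1-1/B}(c_1)^{B-1}$. By Eq.~\ref{eq:square} and H\"older's inequality,
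\[
f_{1-1/B}(c)=\int\kappa_c^{B-1}f\,dm\le\Z^{1/B}.
\]
Hence $w\le\Z^{-1/B}$.

\smallskip\noindent\textbf{Annealing with $B>2$.} Let $N=z^{-1/B}$ and $A=\{x:f_B(x)\le N^{B-1}f(x)^B\}$. The function $f_B$ is the $m$-density of $\mu*\N(0,I/B)$. Outside $A$ this is a good proposal, because there $F/\Z\le N^{1-B}f_B/z=Nf_B$.

On $A$ we learn a proposal. Draw $J$ independent batches of $n=\lceil32N\ln(J/\eps)\rceil$ samples from $\mu$. Let $\hat f^{(j)}$ be the average of $\kappa_y$ over batch $j$, and put $\hat F=\prod_j(\hat f^{(j)})^{B/J}$. Since $B/J\le1$, independence and Jensen's inequality give $\E\hat F\le F$ everywhere. So $\hat\Z\doteq\int\hat F\,dm\le\Z/\eps$ with probability at least $1-\eps$.

Fix $x\in A$, and let $\xi=\kappa_y(x)/f(x)$ with $y\sim\mu$. Then $\E\xi=1$ and $\E\xi^B\le N^{B-1}$, so $\E[\xi;\,\xi>2N]\le2^{1-B}\le1/2$. Chernoff's bound, applied to $\min(\xi,2N)$, gives
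\[
\Pr\bigl(\hat f^{(j)}(x)<f(x)/4\bigr)\le e^{-n/(32N)}\le\eps/J .
\]
Hence $\hat F(x)\ge4^{-B}F(x)$ with probability at least $1-\eps$.

Now propose from the $m$-density $\frac12(f_B+\hat F/\hat\Z)$. Its second component is explicit and needs no further queries. The weight is at most $\max(2N,\,2\cdot4^B/\eps)$ outside a set of expected $\pi$-measure at most $2\eps$. Apply Lemma~\ref{lem:sir} conditionally on the batches.
\end{proof}

\section{Main results: Lower bounds}

In this section a \emph{sampler} is a randomized adaptive algorithm with a fixed query budget and total variation error at most $1/4$ on each instance of the family under discussion. The first lemma says that distant clusters contribute separately to the product, for exponents of either sign.

\begin{lemma}[Separated cells]\label{lem:cells}
Let the points $o_i$ be at mutual distance at least $\Delta$. Let $\mu_k=\sum_ia_{k,i}\nu_{k,i}$, where $a_{k,i}\ge e^{-L}$ and each probability measure $\nu_{k,i}$ is supported within distance $r$ of $o_i$. Let $\Z_i$ be the overlap of $(\nu_{k,i})_k$. If $\Delta\ge C(r+\sqrt{d+L})$, then the integral of $F\,dm$ over the Voronoi cell of $o_i$ is within a factor $2$ of $\Z_i\prod_ka_{k,i}^{\beta_k}$.
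\end{lemma}
The proof is in Appendix~\ref{app:cells}.

\subsection{Result 3: Two or more experts $\implies$ exponentially many exact queries}

Let $M$ be a large multiple of $3$, and let $M^{-C}\le\delta\le1/2$. For $S\subset[M]$, define the random vector
\[
a^S_i\doteq\mathbf 1_{i\in S}+\delta\,(1+\xi_i/M),\qquad\xi\sim\N(0,I_M).
\]
Different vectors use independent copies of $\xi$. With probability $1-o(1)$, every factor $1+\xi_i/M$ lies in $[1/2,3/2]$. Our hard families consist of the instances for which this holds.

\begin{lemma}\label{lem:comm}
Suppose that an algorithm makes $n$ adaptive exact linear measurements, each of one of the vectors $a^S,a^T$. Suppose that it finds the common element with probability at least $0.6$ whenever $|S\cap T|=1$ and $|S|,|T|\in[M/3,2M/3]$. Then $n\ge cM/\log M$. The same holds with $a^{[M]\setminus T}$ in place of $a^T$.
\end{lemma}
\begin{proof}
Assume $n\le M$. By Gram--Schmidt, we may assume that the successive measurement directions for each vector are orthonormal. Given the past, the answer in a new direction $u$ is then
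\[
\langle u,\mathbf 1_S\rangle+\delta\langle u,\mathbf 1\rangle+(\delta/M)\,g,\qquad g\sim\N(0,1).
\]
Two parties who hold $S$ and $T$ can run the algorithm with public coins. For each measurement, the owner of the set sends the first term, rounded to a multiple of $\delta/M^3$. This takes $O(\log M)$ bits. Both parties then add the other two terms, using a public $g$. Each step has total variation error at most $M^{-2}$, so the whole simulation has error at most $1/M$.

The parties check the proposed element with two more bits. Two repetitions decide whether the sets meet with error below $1/3$. An instance of (F2) on $M/3$ elements satisfies the size condition once each party adds $M/3$ private elements. Hence $n\log M\ge cM$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $K\ge2$. For every $d$ and all large $M$, there is a family of instances, supported in the ball of radius $CM^{1/d}\sqrt{d+\log M}$, on which every sampler needs $cM/(d\log M)$ queries. On this family, $\Z\asymp M^{-B}$ if all exponents are positive, and $\Z\asymp1$ if some exponent is negative and $B\ge1$.
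\end{theorem}
\begin{proof}
Let $\Delta=C\sqrt{d+\log M}$. By a volume bound, the ball of radius $\Delta M^{1/d}$ contains $M$ points $o_i$ at mutual distance at least $\Delta$. Split the experts into two groups with total exponents $b$ and $b'$. The experts in the two groups put masses proportional to $a_i$ and $a'_i$, respectively, at $o_i$. In both cases below, $\sum_ia_i\asymp\sum_ia'_i\asymp M$. By Lemma~\ref{lem:cells}, cell $i$ then contributes $\asymp M^{-B}a_i^b(a'_i)^{b'}$ to $\Z$. Let $S\cap T=\{i^*\}$.

\smallskip\noindent\textbf{Positive exponents.} Take any two nonempty groups, $a=a^S$, $a'=a^T$ and $\delta=M^{-2/\min(b,b')}$. The product $a_i^b(a_i')^{b'}$ is $\asymp1$ at $i^*$ and $O(M^{-2})$ elsewhere.

\smallskip\noindent\textbf{A negative exponent.} Group the experts by sign, so that $b>0>b'$. Take $a=a^S$, $a'=a^{[M]\setminus T}$ and $\delta^{b'}=C_1M^{\max(1,B)}$, with $C_1$ a large constant. The product is $\asymp\delta^{b'}$ at $i^*$. It is $O(1)$ for $i\notin T$, and it is $\asymp\delta^B\le1$ for $i\in T\setminus S$.

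\smallskip\noindent\textbf{Conclusion.} In both cases $\Z$ is as stated, and cell $i^*$ has $\pi$-probability at least $0.9$. A sampler thus finds $i^*$ with probability at least $0.65-o(1)$. A score query is determined by $d+1$ linear measurements of $a$ or $a'$, namely the unnormalized noised density and its gradient. Apply Lemma~\ref{lem:comm}.
\end{proof}

The proof uses only that noising is linear in the data law. So the bound persists if the sampler also receives exact densities, or scores for any other known noising process.

\subsection{Result 4: Many experts $\implies$ the logarithm is necessary}

\begin{theorem}\label{thm:log}
For $K$ unit exponents, $\theta(1,\dots,1)\ge(\frac12-o(1))\ln K/K$.
\end{theorem}
\begin{proof}
\textbf{Overview.} All but two experts push the sample away from the origin without preferring any direction. The last two can then hide their common atom among about $K^{d/4}$ directions, while the overlap stays near $e^{-Kd/2}$. We fix $\gamma\in(0,1/8)$, take $K$ large in terms of $\gamma$, and let $d\to\infty$.

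\smallskip\noindent\textbf{Step 1 (the radial experts).} Let $\mu_3=\dots=\mu_K$ be uniform on the sphere of radius $(1+\gamma)\sqrt d$, and set $\Gamma(dx)=f_3(x)^{K-2}e^{-|x|^2}m(dx)$. Jensen's inequality gives $f_3(x)\ge f_3(0)\kappa_0(x)$, so
\begin{equation}\label{eq:Gamma}
\Gamma(\R^d)\ge e^{-K(1+\gamma)^2d/2}.
\end{equation}
For $|x|=s\sqrt d$, Laplace's method shows that $d^{-1}\ln(f_3(x)/f_3(0))$ converges, locally uniformly in $s$, to
\[
\phi(s)=-\tfrac{s^2}2+\max_{|u|<1}\bigl\{(1+\gamma)su+\tfrac12\ln(1-u^2)\bigr\}=\bigl(\gamma+\tfrac{\gamma^2}2\bigr)s^2+O(s^4).
\]
So there are $0<s_0<s_1<s_2\le1$, depending only on $\gamma$, with $\min_{[s_1,s_2]}\phi>\max_{[0,s_0]}\phi$. For large $K$ and $d$, the density of $\Gamma$ everywhere on the shell $s_1\le s\le s_2$ exceeds its maximum on the ball $s\le s_0$. The shell also has the larger volume. Hence at least half the mass of $\Gamma$ lies in $\{|x|\ge s_0\sqrt d\}$.

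\smallskip\noindent\textbf{Step 2 (the Laplace transform).} Let $H(t)=\int e^{tx_1}\Gamma(dx)$ and $\rho=\sqrt{\gamma Kd}$. The function $H$ is even and log-convex. The cap $\{u_1\ge1/2\}$ has measure at least $3^{-d}$ in the unit sphere, because $3^d$ such caps cover the sphere. For large $K$, therefore,
\[
H(\rho)/H(0)\ge\tfrac12\,3^{-d}e^{s_0\rho\sqrt d/2}\ge e^{s_0\rho\sqrt d/4}.
\]
By convexity, $(\ln H)'\ge s_0\sqrt d/4$ on $[\rho,\infty)$.

\smallskip\noindent\textbf{Step 3 (the directions).} Let $\vartheta=K^{-1/4+\gamma}$. A cap of chordal radius $\vartheta$ in the unit sphere has measure at most $\vartheta^{d-1}$. So we can choose $y_1,\dots,y_M$ of norm $\rho$, at mutual distance at least $\vartheta\rho$, with
\[
\ln M=(\tfrac14-\gamma)\,d\ln K+o(d).
\]
For $i\ne j$ we have $|y_i+y_j|\le2\rho-\vartheta^2\rho/4$. By Step 2, for large $K$,
\begin{equation}\label{eq:Hratio}
\frac{H(|y_i+y_j|)}{H(2\rho)}\le\exp\bigl(-s_0\sqrt\gamma\,K^{2\gamma}d/16\bigr)\le M^{-3}.
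\end{equation}

\smallskip\noindent\textbf{Step 4 (decoding).} Let $\mu_1$ and $\mu_2$ put masses proportional to $a^S_i$ and $a^T_i$ at $y_i$, where $\delta=M^{-2}$ and $S\cap T=\{i^*\}$. Then
\[
F(x)\,m(dx)=\frac{e^{-\rho^2}}{\sum_ia_i^S\sum_ja_j^T}\sum_{i,j}a^S_ia^T_j\,e^{x\cdot(y_i+y_j)}\,\Gamma(dx).
\]
The term $(i,j)$ has mass proportional to $a_i^Sa_j^TH(|y_i+y_j|)$. By Eq.~\ref{eq:Hratio} and the choice of $\delta$, the term $(i^*,i^*)$ carries a fraction $1-O(1/M)$ of the total. Under that term, normalized, and for $j\neq i^*$,
\[
\Pr(x\cdot y_j\ge x\cdot y_{i^*})\le\E e^{x\cdot(y_j-y_{i^*})}=\frac{H(|y_j+y_{i^*}|)}{H(2\rho)}\le M^{-3}.
\]
So maximizing $x\cdot y_j$ recovers $i^*$ with $\pi$-probability $1-O(1/M)$. By Lemma~\ref{lem:comm}, a sampler needs $cM/(d\log M)$ queries.

\smallskip\noindent\textbf{Step 5 (the exponent).} By Eq.~\ref{eq:Gamma} and $H(2\rho)\ge H(0)$,
\[
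\Z\ge(2M)^{-2}\exp\bigl(-Kd\,[\gamma+(1+\gamma)^2/2]\bigr).
\]
Since $R=O(\sqrt d)$, letting $d\to\infty$ gives
\[
\theta\ge\frac{(\frac14-\gamma)\ln K}{K[\gamma+(1+\gamma)^2/2]+\frac12\ln K}.
\]
Now let $K\to\infty$, and then $\gamma\to0$.
\end{proof}

\subsection{Result 5: One diffusion model with $B\neq1$ $\implies$ exact scores must search}

A single expert offers no split between two parties. Here we use the Gaussian shape of the queries.

\begin{theorem}\label{thm:one}
Let $B\ne1$. For all large $M$, there is a family of instances on which every sampler needs $cM/\log M$ queries. In each instance all experts are equal and are supported on a segment in the ball of radius $M^C$. On this family, $\Z\asymp M^{-B}$ if $B>1$, and $\Z\asymp1$ if $B<1$.
\end{theorem}
\begin{proof}
It suffices to treat $d=1$. Embedding the line in $\R^d$ changes neither the overlap nor the information in a query.

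\smallskip\noindent\textbf{Step 1 (the instances).} Let $r=M^{2/|B-1|}$, and let $U$ be uniform on $[-r,r]$. The function $\int\kappa_y(x)\,U(dy)$ is $\asymp1/r$ on $[-r,r]$ and is $O(r^{-1}e^{-(|x|-r)^2/2})$ outside. So $U$ has overlap $\Z_U\asymp r^{1-B}$. Put
\[
(\nu,\nu',A)=\begin{cases}(U,\ \delta_0,\ 0),&B>1,\\ (\delta_0,\ U,\ (\Z_U/100)^{1/B}),&B<1.\end{cases}
\]
Let $\Delta=Cr$. Let $\nu_j$ be the translate of $\nu$ by $2j\Delta$, and let $\nu'_i$ be the translate of $\nu'$ by $(2i+1)\Delta$. With $\eta^{-2}=16\ln M$ and independent standard Gaussians $\xi_j$, define the unnormalized measures
\[
\mu^0=A\delta_0+\sum_{j=1}^{M+1}(1+\eta\xi_j)\nu_j,\qquad\mu^i=\mu^0+\nu'_i\quad(1\le i\le M).
\]
The event $\max_j|\eta\xi_j|\le1/2$ has probability $1-O(1/M)$. The family consists of the normalizations of $\mu^1,\dots,\mu^M$ on this event.

Apply Lemma~\ref{lem:cells}. If $B>1$, then before normalization the planted cell $\nu_i'$ contributes $\asymp1$, the other cells contribute $O(1/M)$ in total, and $\mu^i$ has mass $\asymp M$. If $B<1$, the planted cell contributes between $\Z_U/2$ and $2\Z_U$, where $\Z_U\asymp M^2$. The other cells contribute at most $\Z_U/50+O(M)$, and $\mu^i$ has mass $\asymp A$. In both cases $\Z$ is as stated, and the planted cell has $\pi$-probability at least $0.9$. A sampler therefore identifies $i$ with probability at least $0.6$.

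\smallskip\noindent\textbf{Step 2 (few turning points).} In place of the score at $(x,v)$, give the algorithm the integrals of $e^{-(y-x)^2/2v}$ and $ye^{-(y-x)^2/2v}$ against the unnormalized measure. Let $V$ be the span of these functions of $y$ over any $Q$ queries, so that $\dim V\le2Q$. We may assume $12Q<M$.

For $g\in V$, the derivative $g'$ is a sum of $Q$ Gaussians multiplied by quadratics. By finite differences and a perturbation of the variances, it is a pointwise limit of combinations of $3Q$ Gaussians with distinct variances. Sign changes cannot be created in a pointwise limit, so by (F3) the function $g'$ has at most $6Q$ of them.

Let $I_i$ be the convex hull of the supports of $\nu_i$ and $\nu_{i+1}$. Each point lies in at most two of these intervals, so $g$ is monotone on all but $12Q$ of them. The support of $\nu'_i$ lies between those of $\nu_i$ and $\nu_{i+1}$. Hence
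\begin{equation}\label{eq:mono}
\nu'_i(g)^2\le\nu_i(g)^2+\nu_{i+1}(g)^2\qquad\text{for all but at most }12Q\text{ indices }i .
\end{equation}
The map $Lg=(\nu_j(g))_j\in\R^{M+1}$ is injective on $V$. Indeed, if $Lg=0$, then $g$ has two distinct zeros in each $I_i$. It is monotone on some $I_i$, so it vanishes on an interval, and it is analytic.

\smallskip\noindent\textbf{Step 3 (few cells are resolved).} Choose a basis $(g_a)$ of $V$ for which the vectors $Lg_a$ are orthonormal, and put $\ell_i=\sum_a\nu'_i(g_a)^2$. We claim that
\begin{equation}\label{eq:lev}
\#\{i:\ell_i>t\}\le50Q/t\qquad(0<t\le1).
\end{equation}
Let $g$ be a combination of the $g_a$ with independent standard Gaussian coefficients. Then $\nu'_i(g)\sim\N(0,\ell_i)$ and $\E|Lg|^2\le2Q$. If $\ell_i>t$, then $\nu'_i(g)^2>t/4$ with probability at least $0.6$. By Eq.~\ref{eq:mono}, at most $12Q+8|Lg|^2/t$ indices satisfy $\nu'_i(g)^2>t/4$. Taking expectations gives $0.6\,\#\{i:\ell_i>t\}\le28Q/t$, which proves the claim.

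\smallskip\noindent\textbf{Step 4 (adaptivity).} Fix the coins of the algorithm, and let $P_i$ be the law of its run on $\mu^i$, for $0\le i\le M$. Build the basis $(g_a)$ during the run by Gram--Schmidt, discarding dependent functions. The answers are equivalent to the numbers
\[
\eta^{-1}\Bigl(\mu^i(g_a)-Ag_a(0)-\sum_j\nu_j(g_a)\Bigr).
\]
Given the past, each has law $\N(0,1)$ under $P_0$ and law $\N(\nu'_i(g_a)/\eta,1)$ under $P_i$.

Take $t=\eta^2/25$. For a given $i\ge1$, stop the run just before a measurement that would make $\sum_a\nu'_i(g_a)^2$ exceed $t$. By the chain rule, the stopped runs under $P_i$ and $P_0$ have relative entropy at most $t/(2\eta^2)=1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$. Therefore
\[
P_i(\text{output is }i)\le P_0(\text{output is }i)+P_0(\ell_i>t)+0.1 .
\]
Average over $i$ and the coins, and use Eq.~\ref{eq:lev}, which holds on every run. This gives $0.6\le1/M+50Q/(tM)+0.1$, so $Q\ge cM/\log M$.
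\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds in (a) and (b) are Theorems~\ref{thm:upper} and~\ref{thm:sharp}. For the lower bound, fix any $d$ and use Theorem~\ref{thm:two} if $K\ge2$, or Theorem~\ref{thm:one} if $K=1$. In these families, $M\asymp z^{-1/B}$ and $\log R=O(\log M)$. Part (c) is Theorem~\ref{thm:log}. For (d), take $d=1$ and use Theorem~\ref{thm:one} if $B<1$, or Theorem~\ref{thm:two} otherwise. Then $z$ is constant while the cost grows as a power of $R$. Part (e) is Theorem~\ref{thm:two} with $M\asymp e^d$.
\end{proof}

\subsection{Result 6: Any nontrivial composition $\implies$ NP-hardness}

\begin{theorem}\label{thm:np}
Fix $\beta\ne(1)$ and an integer $A\ge1$. Consider experts with $R\le\poly(d)$, presented by polynomial-time programs for functions $\hat s_k$ that satisfy
\[
\sup_{v>0}\ \E_{x\sim p_v^{(k)}}\bigl|\hat s_k(x,v)-\nabla\log p_v^{(k)}(x)\bigr|^2\le e^{-d^A}.
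\]
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm that is given these programs samples $\pi$ within total variation $1/4$. Unconditionally, a sampler that treats the $\hat s_k$ as black boxes needs $2^{\Omega(d)}$ calls.
\end{theorem}
The proof is in Appendix~\ref{app:np}.

\section{Related works and scope}

\paragraph{Sampling from the product of diffusion models.}
The PoIE trajectory goes back to \cite{du}. Weighted dynamics that realize it were developed in \cite{skreta,he,ren} and analyzed in \cite{kac}. Strasman et al.\ \cite{strasman} bound the finite-particle error of diffusion sampling guided by sequential Monte Carlo. These works study particular samplers. Soiffer et al.\ \cite{soiffer} support their conjecture mainly through score estimation error. Theorem~\ref{thm:two} proves a worst-case form of it with no estimation error. It covers their exponents $(1,1,-1)$ and the exponents $(w,1-w)$ of classifier-free guidance.

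\paragraph{Hardness with score access.}
Posterior sampling and quadratic tilting of a diffusion model are hard under computational assumptions \cite{gupta,bruna,mrr}. A Gaussian likelihood plays the role of an expert, so these are the closest precedents for Theorem~\ref{thm:np}, in the case $\beta=(1,1)$. Lemma~\ref{lem:prim}(i) is a variant of the score simulation for linear tilts in \cite{mrr}. Xun and Price \cite{xp} prove query lower bounds, polynomial in $d$, for sampling one model from approximate scores. Our Theorems~\ref{thm:two}--\ref{thm:one} concern composition, are unconditional, and allow exact scores.

\paragraph{Origins of the tools.}
The Gaussian identity in Eq.~\ref{eq:square} underlies samplers for products of Gaussian mixtures \cite{ihler}, where the mixture proposal of Theorem~\ref{thm:sharp}(i) also appears. It also underlies Monte Carlo fusion \cite{dai}. Denoising posteriors are used for composition by Gibbs sampling in \cite{wwd}. The weight in Theorem~\ref{thm:sharp}(ii) is the balance heuristic of \cite{veach}. For $n$ equal, separated atoms, $\Z^{-1/B}$ is about $n^{1-1/B}$, a rate familiar from frequency moments and R\'enyi entropy estimation \cite{ams,acharya}. Reductions from disjointness are standard in that area \cite{ams}. Using Gaussian noise to limit the information in a real linear measurement is an idea from sparse recovery \cite{pw}. To our knowledge, the weight bound of Theorem~\ref{thm:upper} and the classification in Theorem~\ref{thm:main} are new.

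\section{Discussion}

\subsection{Summary of contributions}
The overlap controls the worst-case cost of composition exactly when the exponents are positive and sum to at least one. At $B=1$, no algorithm improves on the cost $1/\Z$ of Feynman--Kac killing. For every $B>1$, that cost can be replaced by a strictly smaller power. For the product of two models, the optimal cost is its square root.

\subsection{Limitations of theoretical results}
We do not determine $\theta(\beta)$ for every $\beta$. For $K$ unit exponents, our bounds differ asymptotically by a factor of two. For $K=1$, the exact-score lower bound uses a radius polynomial in $M$, and the exponential bound at radius $\poly(d)$ uses highly accurate rather than exact scores. The optimal annealing sampler for $B>2$ is efficient only in queries, although Theorem~\ref{thm:upper} still bounds the running time there. We have neither analyzed our samplers with learned scores nor tested them experimentally.

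\appendix

\section{Implementing the samplers with scores}\label{app:impl}

\subsection{Proof of Lemma~\ref{lem:prim}}

\paragraph{Posterior sampling.}
Put $\tau'=\tau/(1+\tau v_0)$. Completing the square shows that the required posterior is the law of
\[
\frac{Y+\tau v_0x}{1+\tau v_0},\qquad Y\sim\mu^{x,\tau'}*\N\bigl(0,v_0(1+\tau v_0)I\bigr).
\]
A denoising posterior of $\mu^{x,\tau'}$ is again a denoising posterior of $\mu$. So, by Eq.~\ref{eq:tweedie}, a score of $\mu^{x,\tau'}$ costs one query. Its second moment is bounded through Eq.~\ref{eq:moment}, and (F1) applies.

\paragraph{Evaluation.}
The case $\tau=0$ is trivial. Otherwise we use thermodynamic integration. The function $\psi(\tau)=-\ln f_\tau(x)$ is concave and nondecreasing, with $\psi(0)=0$ and
\[
\psi'(\tau)=\tfrac12\E_{\mu^{x,\tau}}|y-x|^2\le\tfrac12(R+|x|)^2 .
\]
By Eq.~\ref{eq:tweedie} and finite differences, $d+1$ queries give $\psi'(\tau)$ to any prescribed accuracy. The step size can be fixed in advance, because second derivatives of the score are controlled by third posterior moments. These are at most $\sup_{t>0}t^3e^{-\tau t^2/2}/f_\tau(x)$, and $f_\tau(x)\ge e^{-\tau(R+|x|)^2/2}$.

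Let $\eta=\eps/(\Lambda+4)$ and $u_j=\tau(1+\eta)^{-j}$. Let $n$ be the first index with $u_n(R+|x|)^2\le2\eta$, and put
\[
\Sigma=\sum_{j<n}(u_j-u_{j+1})\psi'(u_j).
\]
Since $\psi'$ is nonincreasing, $\Sigma$ is a lower Riemann sum. The corresponding upper sum is at most $(1+\eta)\Sigma+\eta$, and $\psi(u_n)\le\eta$. Compute some $\hat\psi\in[\Sigma-\eta,\Sigma]$. Then
\[
\hat\psi\le\psi(\tau)\le(1+\eta)\hat\psi+4\eta .
\]
If $\psi(\tau)\le\Lambda$, this interval has length at most $\eps$. \qed

\subsection{The cost of the samplers in Sec.~\ref{sec:upper}}

\paragraph{Step 1 (making the data laws samplable).}
Let $v_0=1/(2Bd)$. Replace each $\mu_k$ by $\mu_k*\N(0,v_0I)$, and replace $\sigma^2=1$ by $1-v_0$. The target is unchanged. By Eq.~\ref{eq:overlap}, the overlap is multiplied by $(1-v_0)^{(B-1)d/2}\ge1/2$. Rescale so that $\sigma=1$ again, and adjust $z$ and $R$ by constant factors. Lemma~\ref{lem:prim}(i) now provides every draw that the proposals need from the experts.

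\paragraph{Step 2 (drawing the proposals).}
Let $n$ bound the total number of such draws, and put $\rho^2=C(R^2+d)(n+1/z)/\eps$. By Eq.~\ref{eq:moment}, the intermediate points $c_i,y_1,y_2$ of an ideal proposal have second moment $O(R^2+d)$. So, with probability at least $1-\eps$, all of them lie in the ball of radius $\rho$. We abort otherwise. Each draw is made with error $\eps/n$, which changes the law of the output by at most $\eps$. The cost per draw is polynomial in $d$ and $\log\rho$.

\paragraph{Step 3 (computing the weights).}
Up to the factor $1/\Z$, each weight is built from explicit nonnegative quantities and $O(1)$ values of the $f_{k,\tau}$, using sums, products, quotients and fixed powers. Interval arithmetic with Lemma~\ref{lem:prim}(ii) gives $\hat w\le w$. It also gives $\hat w\ge(1-O(\eps))w$ when all these values are at least $e^{-\Lambda}$. We set $\hat w=0$ if any argument lies outside the ball of radius $\rho$. It remains to show that both failures have probability $O(\eps)$ under the weighted law $\Pi=wP$.

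Only the running-mean sampler and the two-expert sampler evaluate at intermediate points. For each such value $g\le1$, they satisfy $w\le g^c/z$, by Eq.~\ref{eq:Wbound} and by the bound $w\le\sqrt{g_1g_2}/\Z$. Hence $\Pi(g<t)\le t^c/z$. Also $\Pi\le P/z$, so these points leave the ball with $\Pi$-probability at most $\eps$.

Under $\Pi$, the final point has law $\pi$. The first inequality in Lemma~\ref{lem:peak} gives $\E_\pi|x|^2\le(R^2+d)/z$, so $\pi(|x|>\rho)\le\eps$. Moreover,
\[
\pi(F<t,\ |x|\le\rho)\le t\,(\sqrt B\rho)^d/z,\qquad f_k\ge F^{1/\beta_k},\qquad f_{k,B}\ge f_k^B .
\]
Thus $\Lambda=Cd\log\rho$ suffices. Lemma~\ref{lem:sir} gives total error $O(\eps)$ at the stated cost. \qed

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Fix $i$ and write $t=|x-o_i|$. Let $g_k=a_{k,i}\int\kappa_y\,\nu_{k,i}(dy)$ and $G=\prod_kg_k^{\beta_k}$, so that $\int G\,dm=\Z_i\prod_ka_{k,i}^{\beta_k}$.

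\paragraph{Far from the center.}
The functions $g_k$ lie between $e^{-L-(t+r)^2/2}$ and $e^{-(t-r)_+^2/2}$ everywhere. The $f_k$ satisfy the same bounds on the Voronoi cell. Their logarithms therefore differ from $-t^2/2$ by at most $L+tr+r^2/2$. It follows that $G$ everywhere, and $F$ on the cell, lie between
\[
e^{-C_0(L+r^2)-Bt^2}\qquad\text{and}\qquad e^{C_0(L+r^2)-Bt^2/4},
\]
where $C_0$ depends only on $\beta$. So $\int G\,dm\ge2^{-d/2}e^{-C_0(L+r^2)}$, while the region $t>\Delta/4$ contributes at most $2^de^{C_0(L+r^2)-B\Delta^2/128}$ to either integral. For large $C$, this is at most $\frac1{10}\int G\,dm$.

\paragraph{Near the center.}
The ball $t\le\Delta/4$ lies in the cell. On it, the other clusters add at most $e^{-(3\Delta/4-r)^2/2}$ to $f_k$. Hence $1\le f_k/g_k\le1+e^{L+r\Delta-\Delta^2/4}$, and $F/G\in[0.9,1.1]$ for large $C$. The two estimates together prove the lemma. \qed

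\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

\paragraph{Step 1 (the instance).}
Choose a set of experts whose exponents have sum $b\notin\{0,1\}$. If $B\ne1$, take all of them. If $B=1$, then $K\ge2$, and we take one expert with $\beta_k\ne1$. By the strict form of Jensen's inequality,
\[
\chi\doteq\frac1{2\pi}\int_0^{2\pi}(1+e^{-1/2}\cos t)^b\,dt\ne1 .
\]
Take a Boolean formula on $\{\pm1\}^n$. Let $T$ be the set of its satisfying assignments if $\chi>1$, and the complement of that set otherwise. Put $n'=\lceil3/|\ln\chi|\rceil\,n$, $d=n+n'$ and $s=d^A$. Write points as $x=(x',x'')\in\R^n\times\R^{n'}$.

Let $\mu^0$ be the law of $(s^2u,y)$, where $u$ is uniform on $\{\pm1\}^n$ and $y\sim\N(0,s^2I)$ is independent of $u$. Define $\mu^T$ in the same way, except that for $u\in T$ the density of $y$ is multiplied by $\prod_l\frac{1+\cos y_l}{1+e^{-s^2/2}}$. The chosen experts are $\mu^T$ and the others are $\mu^0$.

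With $\gamma=s^2/(s^2+v)$, the noised densities satisfy
\begin{equation}\label{eq:ratio}
\frac{p^T_v(x)}{p^0_v(x)}=1+\Pr\nolimits_v(u\in T\mid x')\,\bigl(h_v(x'')-1\bigr),\qquad
h_v(x'')=\prod_l\frac{1+e^{-\gamma v/2}\cos(\gamma x''_l)}{1+e^{-s^2/2}} .
\end{equation}

\paragraph{Step 2 (the programs).}
The score of $\mu^0$ is explicit, since $\mu^0$ is a product measure. For $v\ge s^2$, the program for $\mu^T$ returns this same score. In this range, $|h_v-1|$ and $|\nabla h_v|$ are $O(de^{-s^2/4})$, and $|\nabla\Pr_v(u\in T\mid x')|\le s^2\sqrt n/v\le\sqrt n$. By Eq.~\ref{eq:ratio}, the squared error is $O(d^3e^{-s^2/2})$ at every point.

For $v<s^2$, let $S_u(x)$ be the score of the noised law conditional on $u$. The program computes $\hat u=\operatorname{sign}(x')$, evaluates the formula at $\hat u$, and returns $S_{\hat u}(x)$. The true score is $\E[S_u(x)\mid x]$. Since $|\partial_l\ln h_v|\le2/v$, we have $|S_u-S_{\hat u}|\le4s^2\sqrt d/v$. Also $\Pr(u\ne\hat u)\le ne^{-s^4/2v}$. The mean squared error is therefore at most
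\[
16d^2s^4v^{-2}e^{-s^4/2v}\le16d^2e^{-s^2/2}.
\]
In both ranges, the error is below $e^{-d^A}$ for large $n$.

\paragraph{Step 3 (the target).}
We have $\pi\propto\pi^0\cdot(p^T_1/p^0_1)^b$, where $\pi^0\propto(p_1^0)^B$ is a product measure. Under $\pi^0$, the sign vector $\hat u$ is uniform and $x''\sim\N(0,(s^2+1)I/B)$. Outside an event of probability $O(ne^{-cs^4})$, all $|x'_l|\ge s^2/2$, and then $\Pr_1(u\ne\hat u\mid x')\le ne^{-s^4}$. These errors are negligible, because $e^{-Cd}\le h_1\le e^{Cd}$ and $s\ge d$.

By Eq.~\ref{eq:ratio}, the orthant $\{\hat u=u\}$ therefore has relative weight $1+o(1)$ for $u\notin T$. For $u\in T$, its relative weight is
\[
(1+o(1))\,\E_{\pi^0}h_1^b=(\chi+o(1))^{n'},
\]
because $\gamma\to1$ and $\gamma x_l''$ becomes uniform modulo $2\pi$. By the choices of $T$ and $n'$, each satisfying orthant outweighs each non-satisfying one by a factor of at least $4^n$.

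If the formula is satisfiable, the signs of a sample thus satisfy it with probability at least $3/4-o(1)$. This proves the first claim. For the second, replace the formula by a predicate with one hidden satisfying assignment. Each call to a program tests at most one assignment, so finding the hidden one takes $\Omega(2^n)=2^{\Omega(d)}$ calls. \qed

\end{document}
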